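\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\Ent}{\mathsf{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tnorm}[1]{|\!|\!| #1|\!|\!|}

\title{Lazy Sampling of Gaussian $k$-Local Hamiltonians\\ at a Cost Nearly Linear in the System Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulating a Hamiltonian with $n^k$ independent random couplings seems to require at least $n^k$ gates. We show that it does not if the simulator draws the couplings itself and keeps them in superposition. Fix $k$ and $\delta>0$. Consider a $k$-local Hamiltonian on $n$ qubits or fermionic modes with independent Gaussian couplings, bounded variance per site, and an efficiently preparable variance profile. For any experiment that calls the time evolution $T$ times, each for at most unit duration, we reproduce the disorder-averaged output to trace distance $\epsilon$ with $\CO(nT^4(nT/\epsilon)^\delta)$ gates. The experiment may use replicas, time reversal and adaptivity. For the Sachdev--Ye--Kitaev (SYK) model of fixed even degree $q$, the factor $nT^4$ improves to $nT^2$ when $T\le n^{q/2}$. For $T\le n$, we prove that a simulator serving every experiment needs $\Omega(nT^2)$ gates. The sample can also be read out afterwards: for $t\le n^{(q-1)/2}$, about $n^q$ gates produce the SYK couplings together with the state evolved for time $t$, where product formulas use $n^qt$. The method rests on an exact identity that writes the dense model as the difference of two sparse ones. Along the way, we show that the operator-norm Trotter error of SYK obeys the same bound as that of a lattice model. The nearly linear cost does not extend to prescribed couplings, for which we prove a lower bound of $\Omega(n^q/\log n)$ gates at a small constant time.
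\end{abstract}

\tableofcontents

\section{Introduction}

Random Hamiltonians with all-to-all interactions, such as the Sachdev--Ye--Kitaev (SYK) model~\cite{SY,MS} and mean-field spin glasses~\cite{SK}, are standard targets for quantum simulation. They have the form
\begin{equation}\label{eq:H}
H(g)=\sum_{\gamma=1}^{\Gamma}g_\gamma b_\gamma K_\gamma,\qquad
\norm{H}_{(local),2}:=\max_{\text{site }i}\Big(\sum_{\gamma\ni i}b_\gamma^2\Big)^{1/2},
\end{equation}
where the $g_\gamma$ are independent standard Gaussians, the $b_\gamma>0$ are fixed weights, and each $K_\gamma$ acts on at most $k$ sites. The system has only $n$ sites, but there are $\Gamma=\Theta(n^k)$ couplings, and these set the cost.

Chen and Brand\~ao~\cite{CB} showed that the errors of product formulas add incoherently in such models. For a fixed input state, the gate count
\begin{equation}\label{eq:CB}
G\approx\Gamma\,\norm{H}_{(local),2}\,t
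\end{equation}
suffices, and a further factor $\sqrt n$ covers all inputs. Chen, Helsen and Ozols~\cite{CHO} obtained the corresponding bounds for Majorana fermions. With the usual normalization $\norm{H}_{(local),2}=\Theta(1)$, the only large factor left in~\eqref{eq:CB} is $\Gamma$. Chen and Brand\~ao conjectured that it is necessary, namely that a typical sample takes $\tilde\Omega(n^kt)$ gates.

The known ways around this factor change the ensemble. Asymmetric qubitization simulates quartic SYK with $\tO(n^{7/2}t)$ gates by taking the couplings from the amplitudes of a random circuit~\cite{BBN}; see~\cite{GKA} for recent resource estimates. Those couplings are not independent, and whether they reproduce the original model was left open in~\cite{CB}. Sparse SYK~\cite{XSSS} and its refinements~\cite{Baum} discard most of the terms or most of the randomness. Is there a cheaper simulation that no experiment can tell apart from the true Gaussian ensemble?

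This work gives one. Its cost is nearly linear in $n$, and neither the exponent of $n$ nor that of the time depends on $k$. In a study of a random model, one seldom needs to specify the sample in advance. What matters is that the sample has the right distribution and stays the same throughout the experiment. We therefore let the simulator draw it, and have the simulator store only the part that has become entangled with the experiment. For quartic SYK, at times $\CO(\log n)$ and inverse-polynomial error, this reduces the gate count from about $n^4$ to $\CO(n^{1+\delta})$ for any $\delta>0$.

Several of our ideas have precedents. Paredes, Verstraete and Cirac~\cite{PVC} placed disorder in quantum ancillas, one for each random variable. Storing only the excitations of such ancillas is the idea of Zhandry's compressed oracle~\cite{Zhandry}, and stateful simulators of Haar-random unitaries appear in~\cite{AMR,FLMNW}. Chen and Chan~\cite{CC} use pseudorandom disorder for single-particle Hamiltonians. Basu, Kothari and Midha~\cite{BKM} compute SYK moments with bosons that live on the terms of the Hamiltonian. The new difficulty here is that one unit of time creates a number of excitations proportional to $n$. They must all be created in parallel, although the terms $K_\gamma$ do not commute.

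We state the results in Section~\ref{sec:summary} and describe the ideas in Section~\ref{sec:ingredients}. Sections~\ref{sec:bosons} and~\ref{sec:general} treat general ensembles, Sections~\ref{sec:majorana} and~\ref{sec:syk} treat SYK, and Section~\ref{sec:optimal} contains the lower bounds.

\subsection{Summary of Results}\label{sec:summary}

A \emph{Gaussian $k$-local ensemble} is a Hamiltonian~\eqref{eq:H} with the following properties.
\begin{enumerate}
\item The $K_\gamma$ are distinct non-identity Pauli strings, each on at most $k$ of $n$ qubits. Alternatively, they are distinct non-identity Hermitian Majorana monomials of even degree, each on at most $k$ of $n$ fermionic modes in the Jordan--Wigner encoding. In both cases, terms on disjoint sites commute.
\item $\norm{H}_{(local),2}\le1$.
\item The unit vector $\ket u\propto\sum_\gamma b_\gamma\ket\gamma$ can be prepared to error $\eta$ with $\mathrm{polylog}(n/\eta)$ gates. Here the label $\ket\gamma$ lists the sites of $K_\gamma$ and the operator on each, using $k\log_2n+\CO(1)$ bits.
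\end{enumerate}
The last condition holds for the usual all-to-all models, where $\ket u$ is uniform over an easily recognized constant fraction of the labels. In particular, it holds for the \emph{SYK model} of even degree $q$ on $2n$ Majorana operators, for which $k=q$:
\begin{equation}\label{eq:SYK}
H(g)=b\sum_{\gamma\subset[2n],\,|\gamma|=q}g_\gamma\chi_\gamma,\qquad b^2=\frac12\binom{2n-1}{q-1}^{-1}.
\end{equation}
Here $\chi_v^2=I$, and $\chi_\gamma$ is the ordered product of the $\chi_v$ with $v\in\gamma$, multiplied by $\ri^{|\gamma|(|\gamma|-1)/2}$.

We count arbitrary one- and two-qubit gates, with ancillas and with no constraint on connectivity. The parameters $k$, $q$ and $\delta>0$ and the order $\ell$ of a product formula are fixed, and constants may depend on them.

\subsubsection{Couplings drawn by the simulator}

Fix durations $s_1,\dots,s_T\in[-1,1]$. An \emph{experiment} is any quantum process, independent of $g$, that makes $T$ calls. In call $j$, it hands over an $n$-qubit register and a control qubit, and the controlled unitary $\e^{-\ri s_jH(g)}$ is applied. The same $g$ is used in every call. Between calls the experiment may do anything, including exchanging one replica for another. Evolution for time $t$ is an experiment with $\lceil t\rceil$ calls, and out-of-time-order correlators take $\CO(\lceil t\rceil)$ calls.

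An \emph{$\epsilon$-simulator} is a sequence of $T$ circuits, one for each call. They act on the qubits handed over and on a private memory that starts in $\ket{0\cdots0}$. For every experiment, its final state with the simulator must be within trace distance $\epsilon$ of its true final state averaged over $g$.

\begin{thm}[Lazy simulation]\label{thm:main}
Every Gaussian $k$-local ensemble has an $\epsilon$-simulator with total gate count
\[
G=\CO\big(nT^4\,(nT/\epsilon)^{\delta}\big).
\]
For the SYK model and $T\le n^{q/2}$, there is one with
\[
G=\CO\big(nT^2\,(nT/\epsilon)^{\delta}\big).
\]
\end{thm}

The memory holds an actual sample, which can be made classical at the end.

\begin{thm}[Reading out the couplings]\label{thm:reveal}
Suppose also that $\max_\gamma b_\gamma^2=\CO(n^{1-k})$ and $T\le n^{(k-1)/2}$. With $n^k\,\mathrm{polylog}(n/\epsilon)$ further gates, either simulator outputs all the $g_\gamma$, rounded to $\Theta(\log(n/\epsilon))$ bits. The joint state of this output and the experiment is within trace distance $2\epsilon$ of the true joint state.
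\end{thm}

Thus $\CO(n^k(n/\epsilon)^\delta)$ gates turn an arbitrary input $\ket\psi$ into a Gaussian sample $g$ together with $\e^{-\ri tH(g)}\ket\psi$. This holds for $t\le n^{(k-1)/4}$ in all-to-all spin models and for $t\le n^{(q-1)/2}$ in SYK. The conjectured cost $\tilde\Omega(n^kt)$ therefore fails by a polynomial factor when the simulator draws the sample, even if it must report the sample.

For SYK, the bound of Theorem~\ref{thm:main} is nearly optimal up to $T=n$.

\begin{thm}[Lower bound for simulators]\label{thm:lower}
There are constants $\tau,\epsilon_0>0$, depending on $q$, with the following property. For large $n$ and every $T\ge2$, there are durations $s_j=\pm\tau$ for which every $\epsilon_0$-simulator of the SYK model has $\Omega(nT\min(T,n))$ gates.
\end{thm}

\subsubsection{Prescribed couplings}

The proof of the $nT^2$ bound needs a sharper analysis of ordinary product formulas. Let $S_\ell(\tau)$ be the Lie--Trotter formula ($\ell=1$) or the Suzuki formula of even order $\ell$. For a random matrix $O$, write $\tnorm{O}:=(\BE\norm{O}^{2n})^{1/2n}$, where $\norm\cdot$ is the operator norm.

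\begin{thm}[Trotter error of SYK on all inputs]\label{thm:trotter}
For any ordering of the SYK terms that is chosen independently of $g$, and for all $\tau$,
\[
\tnorm{S_\ell(\tau)-\e^{-\ri\tau H}}\le Cn|\tau|^{\ell+1}.
\]
\end{thm}

By telescoping and Markov's inequality, for $t\ge1$, a number $\CO(t(nt/\epsilon)^{1/\ell})$ of steps gives operator-norm error $\epsilon$ with probability at least $1-\e^{-2n}$. This removes the factor $\sqrt n$ from the all-input bound of~\cite{CHO}. For SYK, the worst input is thus covered by the average-case gate count~\eqref{eq:CB}. At constant time, that count is nearly optimal.

\begin{prop}[Counting lower bound]\label{prop:counting}
There are constants $\tau,\epsilon_0>0$, depending on $q$, such that the following holds for large $n$ with probability at least $0.9$ over the SYK couplings $g$. Every circuit that implements $\e^{-\ri\tau H(g)}$ to trace distance $\epsilon_0$ on all inputs has $\Omega(n^q/\log n)$ gates.
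\end{prop}

The counting strategy is that of~\cite{CB}, where the step from distinct Hamiltonians to distinct unitaries was missing. We supply that step for SYK. Table~\ref{tab} compares the gate counts.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\hline
Method & Couplings & Gates & Conditions\\
\hline
Suzuki~\cite{CB,CHO} & prescribed & $n^qt$ & fixed input\\
Suzuki~\cite{CB,CHO} & prescribed & $n^{q+1/2}t$ & all inputs\\
Asymmetric qubitization~\cite{BBN} & not independent & $n^{7/2}t$ & $q=4$\\
\hline
Suzuki (Theorem~\ref{thm:trotter}) & prescribed & $n^qt$ & all inputs\\
Lazy (Theorem~\ref{thm:reveal}) & drawn and reported & $n^q$ & $t\le n^{(q-1)/2}$\\
Lazy (Theorem~\ref{thm:main}) & drawn & $nt^2$ & $t\le n^{q/2}$\\
\hline
\end{tabular}
\caption{Gate counts for SYK at constant error and $t\ge1$, omitting factors $(nt)^\delta$. Bounds for prescribed couplings hold for typical samples.}\label{tab}
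\end{table}

\subsection{Proof ingredients}\label{sec:ingredients}

\subsubsection{A dense model is the difference of two sparse ones}

A standard Gaussian is the position $a+a^\dagger$ of an oscillator in its vacuum. We give each term an oscillator. An experiment creates few quanta, so the oscillators can be stored as a short list of occupied labels. The Hamiltonian still contains $\Gamma$ creation operators, and we remove them with the identity
\begin{equation}\label{eq:identity}
2b\,(a+a^\dagger)=(a+b)^\dagger(a+b)-(a-b)^\dagger(a-b).
\end{equation}
Each operator on the right is a displaced number operator. In the vacuum it is a Poisson variable of mean $b^2$, as is familiar from quantum stochastic calculus~\cite{HP}, so it is almost always zero. Summing~\eqref{eq:identity} over the terms gives two Hamiltonians. In its own displaced frame, each contains only the terms on the list, which is a few terms per site. Passing between the frames displaces a single collective mode, which is cheap.

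The two sparse Hamiltonians do not commute, and we combine them with a high-order product formula. Their nested commutators involve all $\Gamma$ terms, so the triangle inequality is useless. A Schur test with coherent-state weights assigns the weight $b_\gamma^2$ to an empty oscillator. This produces the local 2-norm.

\subsubsection{Majorana commutators are tree contractions}

In a nested commutator of Majorana monomials, each contraction uses up the two operators it joins. After all signs and ordering constraints are dropped, the commutator is therefore dominated by contractions of the coupling tensor along trees. These are bounded by the injective norm of that tensor. Theorem~\ref{thm:trotter} follows, and it lets us divide SYK into about $T$ independent pieces without shortening the time step. Each piece holds only polylogarithmically many quanta per site.

\subsection{Discussion}

Proposition~\ref{prop:counting} and Theorem~\ref{thm:main} separate two tasks that are easily confused. At small constant time, a prescribed SYK sample costs about $n^q$ gates, while a fresh sample costs about $n$. For many purposes the second is enough. By Lemma~\ref{lem:degree}, the acceptance probability of a fixed SYK experiment is a Lipschitz function of $g$ with constant $\CO(Tn^{(2-q)/4})$; compare~\cite{ACKK}. When this is small, the simulator also gives the right probability for most individual samples.

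Our results are asymptotic, and the constants grow quickly as $\delta\to0$. We do not know the optimal power of $T$ for spin models. Theorem~\ref{thm:lower} concerns simulators that serve every experiment, so a single forward evolution might be cheaper. For prescribed couplings at large $t$, the conjecture of~\cite{CB} remains open.

\section{Preliminary: Gaussian Couplings as Bosons}\label{sec:bosons}

We write $C$ for constants that may change from line to line. The notation $\tO$ hides factors polylogarithmic in the sizes and inverse errors involved.

On the Gaussian space $L^2(\mathbb R^\Gamma)$, the operators $a_\gamma=\partial_\gamma$ and $a_\gamma^\dagger=g_\gamma-\partial_\gamma$ satisfy the canonical commutation relations. This identifies the space with the Fock space over $\mathbb C^\Gamma$. The Hermite polynomials are the occupation basis, and the constant function is the vacuum. Multiplication by $H(g)$ becomes
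\[
\hat H=\sum_\gamma b_\gamma(a_\gamma+a_\gamma^\dagger)K_\gamma .
\]
We may assume that the experiment is unitary, with state $\Psi(g)$ at a given stage. If we start the oscillators in the vacuum and answer the calls with $\e^{-\ri s_j\hat H}$, the joint state is the function $g\mapsto\Psi(g)$. We call it the \emph{ideal state}. Tracing out the oscillators gives the disorder average exactly, so it suffices to approximate the ideal state in norm.

\subsection{Few quanta are created}

For a set $\Lambda$ of terms, let $N_\Lambda=\sum_{\gamma\in\Lambda}a_\gamma^\dagger a_\gamma$. We write $N_i$ when $\Lambda$ consists of the terms that contain site $i$.

\begin{lem}[Occupation numbers]\label{lem:occupation}
Let $y$ be standard Gaussian on the coordinates in $\Lambda$ and zero elsewhere. At every stage of an experiment with $T$ calls, the ideal state satisfies
\[
\langle2^{N_\Lambda}\rangle\le\exp\Big(T^2\sum_{\gamma\in\Lambda}b_\gamma^2\Big)
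\qquad\text{and}\qquad
\langle2^{N_\Lambda}\rangle\le\big(\BE_y\,\e^{T\norm{H(y)}}\big)^2 .
\]
\end{lem}

\begin{proof}
The function $\Psi$ is entire, and $\norm{\Psi(x+\ri y)}\le\e^{T\norm{H(y)}}$ for real $x$. Suppress the coordinates outside $\Lambda$ and define $\Phi(x)=\BE_y\Psi(\sqrt2x+\ri y)$. For an independent copy $y'$ of $y$, Mehler's formula gives
\[
(2^{-N_\Lambda/2}\Phi)(x)=\BE_{y'}\Phi\Big(\frac{x+y'}{\sqrt2}\Big)=\BE_{y,y'}\Psi(x+y'+\ri y)=\Psi(x).
\]
The last equality is the mean value property, since each coordinate of $y'+\ri y$ is rotation invariant. Hence $\langle2^{N_\Lambda}\rangle\le\sup_x\norm{\Phi(x)}^2$, which gives the second bound.

For the first, expand $\Psi(\sqrt2x+\ri y)$ in powers of $y$. By the Dyson series, each coefficient has norm at most the corresponding coefficient of $\exp(T\sum_\gamma b_\gamma y_\gamma)$. All Gaussian moments are nonnegative, so
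\[
\norm{\Phi(x)}\le\BE_y\exp\Big(T\sum_\gamma b_\gamma y_\gamma\Big)=\exp\Big(\frac{T^2}2\sum_{\gamma\in\Lambda}b_\gamma^2\Big).\qedhere
\]
\end{proof}

We dilute the quanta by writing $g=m^{-1/2}\sum_{c=1}^mg^{c}$ with independent \emph{copies} $g^c$. Each copy has its own oscillators $a_{\gamma,c}$, number operators $N_{i,c}$ and Hamiltonian $\hat H_c$, and now $\hat H=m^{-1/2}\sum_c\hat H_c$. The substitution is an isometry that sends $a_\gamma^\dagger$ to $m^{-1/2}\sum_ca_{\gamma,c}^\dagger$. In other words, it attaches to every quantum a copy label in uniform superposition. For $m\ge2$, the inequality $1+1/m\le2^{2/m}$ and Jensen's inequality give
\begin{equation}\label{eq:dilute}
\langle2^{N_{i,c}}\rangle=\langle(1+1/m)^{N_i}\rangle\le\langle2^{N_i}\rangle^{2/m}.
\end{equation}
Let $\Pi_D$ project onto the subspace where $N_{i,c}\le D$ for all $i$ and $c$. By Markov's inequality and a union bound,
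\begin{equation}\label{eq:tail}
\max_i\,\langle2^{N_i}\rangle\le\e^{\CO(m)}\qquad\text{implies}\qquad\norm{(1-\Pi_D)\Psi}^2\le Cnm\,2^{-D}.
\end{equation}

\subsection{Storing bosons in lists}

A \emph{list of capacity $L$} consists of $L$ slots, each holding a one-particle state or a blank. It stores a state of $N\le L$ bosons as a symmetric wavefunction on the first $N$ slots, followed by blanks. We identify these states with the corresponding subspace of Fock space. To compare other vectors, we regard the remainder of Fock space and the remainder of the register space as orthogonal to each other. Errors then add as usual.

We use two standard tools. Arithmetic and rotations by computed angles cost $\tO(1)$ gates. Reversible sorting networks~\cite{Batcher,Beals} permute $L$ slots according to coherently held keys with $\tO(L)$ gates, leaving no garbage. They have also been used to convert between representations of bosons~\cite{LCG}.

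\begin{lem}[Splitting a list]\label{lem:split}
Let the one-particle space be $V_0\oplus V_1$, and suppose that membership in $V_1$ can be tested coherently with $\tO(1)$ gates. Then $\tO(L)$ gates convert a list of capacity $L$ into two lists of capacity $L$, one for $V_0$ and one for $V_1$. The inverse circuit merges two lists with at most $L$ entries in total.
\end{lem}

\begin{proof}
By linearity, consider symmetric states $\xi_0$ and $\xi_1$ of $N_0$ and $N_1$ particles in $V_0$ and $V_1$, and let $N=N_0+N_1$. Their joint list is
\[
\binom N{N_1}^{-1/2}\sum_{X\subset[N],\,|X|=N_1}(\xi_1\text{ on }X)\otimes(\xi_0\text{ on }[N]\setminus X).
\]
Record $X$ in flag qubits by testing each slot. Controlled on the flags, move the entries into the two lists, preserving their order. The result is $\xi_0\otimes\xi_1$, tensored with the uniform superposition over $X$ on the flags.

Given $N$ and $N_1$, that superposition can be prepared with $\tO(L)$ gates. Scan $j=1,\dots,N$, and set flag $j$ with amplitude $\sqrt{R/(N-j+1)}$, where a counter $R$ holds the number of flags still to be set. So we compute $N$ and $N_1$ from the blanks, undo this preparation, and uncompute them.
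\end{proof}

\section{Gaussian $k$-Local Hamiltonians}\label{sec:general}

This section proves the first part of Theorem~\ref{thm:main}, and then Theorem~\ref{thm:reveal}. Most of the work goes into a single call.

\begin{prop}[One call]\label{prop:call}
Let $m,D_0\ge1$, $|s|\le1$ and $0<\eta<1/2$. There is a cutoff $D=\CO(D_0+\log^2(nm/\eta))$ with the following property. If each copy is stored in a list of capacity $L=nD+1$, then
\[
\CO\big(nm^{3/2}D^{C}(nm/\eta)^\delta\big)
\]
gates implement $\e^{-\ri s\hat H}$ to error $\eta$ on the range of $\Pi_{D_0}$.
\end{prop}

\subsection{Proof Outline}

For each copy, define
\[
A_c=\sum_\gamma a_{\gamma,c}^\dagger a_{\gamma,c}K_\gamma,\qquad Y_c=\ri\sum_\gamma b_\gamma(a_{\gamma,c}^\dagger-a_{\gamma,c}).
\]
Since $\e^{\ri Y_c}a_{\gamma,c}\e^{-\ri Y_c}=a_{\gamma,c}+b_\gamma$, we have
\begin{equation}\label{eq:frames}
A_c^\pm:=\e^{\pm\ri Y_c}A_c\,\e^{\mp\ri Y_c}=\sum_\gamma(a_{\gamma,c}\pm b_\gamma)^\dagger(a_{\gamma,c}\pm b_\gamma)K_\gamma .
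\end{equation}
The identity~\eqref{eq:identity} now reads
\begin{equation}\label{eq:split}
\hat H=\frac1{2\sqrt m}\sum_{c=1}^m(A_c^+-A_c^-).
\end{equation}
All these operators are self-adjoint. Vectors with finitely many quanta lie in their domains, and the formulas hold on such vectors.

We apply a Suzuki formula to~\eqref{eq:split}. For $M$ summands $H_\mu$, the formula $S_\ell(\tau)$ is a product of exponentials $\e^{-\ri\tau\theta_jH_{\mu(j)}}$ with $|\theta_j|\le1$. Each summand occurs $\Upsilon$ times, where $\Upsilon$ depends only on $\ell$.

\begin{fact}[Commutator scaling~{\cite[Theorem 6]{CSTWZ}}]\label{fact:comm}
For Hermitian matrices $H_1,\dots,H_M$,
\[
\norm{S_\ell(\tau)-\e^{-\ri\tau\sum_\mu H_\mu}}\le C_\ell|\tau|^{\ell+1}\sum_{\mu_1,\dots,\mu_{\ell+1}}\norm{[H_{\mu_{\ell+1}},\cdots[H_{\mu_2},H_{\mu_1}]]}.
\]
\end{fact}

Section~\ref{sec:cutoff} reduces the problem to finite matrices. Section~\ref{sec:schur} bounds their commutators, and Section~\ref{sec:circuits} implements the exponentials of $A_c$ and $Y_c$. Throughout, $\Pi=\Pi_D$ and $\bar X=\Pi X\Pi$.

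\subsection{Truncating the oscillators}\label{sec:cutoff}

Call a self-adjoint operator $X$ a \emph{drive} if it agrees on the range of $\Pi$ with
\[
X_0+\sum_{\gamma,c}b_\gamma\big(B_{\gamma,c}a_{\gamma,c}^\dagger+B_{\gamma,c}^\dagger a_{\gamma,c}\big).
\]
Here $X_0$ preserves all occupation numbers, and the $B_{\gamma,c}$ are system operators of norm at most one. We say that $X$ \emph{drives copy $c$} if some $B_{\gamma,c}\ne0$. The operators $\hat H$, $\hat H_c$, $A_c$, $A_c^\pm$ and $Y_c$ are drives. So is the compression $Y_c'$ of $Y_c$ to at most $L=nD+1$ quanta in copy $c$, because $Y_c'\Pi=Y_c\Pi$. The next estimate is in the spirit of~\cite{Tong}.

\begin{lem}[Cutoff]\label{lem:cutoff}
Let $V$ be a product of exponentials $\e^{-\ri sX}$ of drives, in which each copy is driven for total time at most $\sigma$. Let $\bar V$ be the same product with each $X$ replaced by $\bar X$. For $D_0\le D$ and a unit vector $\phi$ in the range of $\Pi_{D_0}$,
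\[
\norm{V\phi-\bar V\phi}\le\zeta:=nm\sigma\sqrt{D+1}\,\exp\big(3\sigma+\sqrt{D_0}-\sqrt D\big).
\]
In particular, $V\phi$ is within $\zeta$ of the range of $\Pi$.
\end{lem}

\begin{proof}
Fix $i$ and $c$. The part of a drive that raises $N_{i,c}$ is $W=\sum_{\gamma\ni i}b_\gamma B_{\gamma,c}a_{\gamma,c}^\dagger$. Cauchy--Schwarz and $\norm H_{(local),2}\le1$ give $\norm{W^\dagger\xi}^2\le\langle\xi,N_{i,c}\xi\rangle$. So $W$ has norm at most $\sqrt{z+1}$ on the subspace $N_{i,c}=z$.

Let $F=\exp(\sqrt{N_{i,c}})$. The anti-Hermitian part of $F\bar XF^{-1}$ has norm at most
\[
2\max_{z\ge0}\sqrt{z+1}\,\sinh\big(\sqrt{z+1}-\sqrt z\big)\le2\sinh1<3,
\]
and it vanishes unless $X$ drives copy $c$. Hence every state $\phi'$ along the truncated evolution satisfies $\norm{F\phi'}\le\e^{3\sigma+\sqrt{D_0}}$.

The component of $X\phi'$ with $N_{i,c}>D$ is $W$ applied to the component of $\phi'$ with $N_{i,c}=D$. Its norm is at most $\sqrt{D+1}\,\e^{-\sqrt D}\norm{F\phi'}$. Duhamel's formula bounds $\norm{V\phi-\bar V\phi}$ by the time integral of $\norm{(1-\Pi)X\phi'}$. Summing over $i$ and $c$ gives the claim.
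\end{proof}

\subsection{Bounds on the nested commutators}\label{sec:schur}

\begin{lem}[Commutators of the sparse pieces]\label{lem:schur}
For any $X_1,\dots,X_d$ among the operators $A_c^\pm$,
\[
\norm{[\bar X_d,\cdots[\bar X_2,\bar X_1]]}\le d!\,n\,\big(4(k+1)(D+1)\big)^d .
\]
\end{lem}

\begin{proof}
Write $\nu=(\gamma,c)$ and $b_\nu=b_\gamma$. Then $\bar A_c^\pm=\sum_\gamma h_{\gamma,c}^\pm$, where
\[
h_\nu^\pm=\Pi\,(a_\nu\pm b_\nu)^\dagger(a_\nu\pm b_\nu)K_\gamma\,\Pi .
\]
The projector $\Pi$ is a product of projectors, one for each site. The operator between the two projectors commutes with those for sites outside $\gamma$. Hence two of the $h_\nu^\pm$ commute when their terms have disjoint sites.

The nested commutator is therefore a sum over \emph{chains} $(\nu_1,\dots,\nu_d)$. In a chain, the copy of $\nu_j$ is that of $X_j$, and each $\gamma_j$ with $j\ge2$ shares a site with an earlier term. Each chain contributes $2^{d-1}$ signed products of the $h_{\nu_j}^\pm$, taken in various orders.

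View operators as matrices indexed by the occupation vectors $z$ allowed by $\Pi$, with system operators as entries. The norms of the entries of $h_\nu^\pm$ form the symmetric nonnegative matrix
\[
M_\nu=\Pi\,(a_\nu+b_\nu)^\dagger(a_\nu+b_\nu)\,\Pi .
\]
Take the positive weights $w(z)=\prod_\nu b_\nu^{z_\nu}/\sqrt{z_\nu!}$. Before truncation, they satisfy $a_\nu w=b_\nu w$ and $(a_\nu^\dagger w)(z)=z_\nu w(z)/b_\nu$. Truncation only deletes nonnegative entries, so
\[
(M_\nu w)(z)\le2(z_\nu+b_\nu^2)\,w(z).
\]
The matrix $M_\nu$ changes only the coordinate $z_\nu$, and always $z_\nu+b_\nu^2\le D+1$. By induction on the number of factors, the product $P$ of $M_{\nu_1},\dots,M_{\nu_d}$ in any order satisfies
\begin{equation}\label{eq:weights}
(Pw)(z)\le2^d(D+1)^{d-|Z|}\prod_{\nu\in Z}(z_\nu+b_\nu^2)\;w(z),
\end{equation}
where $Z$ is the set of distinct modes in the chain.

Now sum~\eqref{eq:weights} over chains, choosing $\nu_1,\nu_2,\dots$ in turn. For every site and copy,
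\[
\sum_{\gamma\ni i}(z_{\gamma,c}+b_\gamma^2)\le D+1 .
\]
So the choice of $\nu_1$ contributes at most $n(D+1)$. The choice of $\nu_j$ contributes at most $k(j-1)(D+1)$ from new modes and $(j-1)(D+1)$ from repeated ones. Let $M$ be the sum of all the products $P$ that occur, and let $\kappa$ be the claimed bound. We have shown that $Mw\le\kappa w$. Transposition only reverses the products, so $M^{\mathsf T}w\le\kappa w$ as well. The Schur test gives $\norm M\le\kappa$. Finally, $M$ bounds the norms of the entries of the commutator, so $\norm M$ bounds its norm.
\end{proof}

\subsection{Circuits for the two kinds of exponential}\label{sec:circuits}

\begin{lem}[Displacement]\label{lem:displace}
The unitaries $\e^{\pm\ri Y_c'}$ can be implemented with $\tO(L)$ gates.
\end{lem}

\begin{proof}
We have $Y_c=\ri\beta(a_u^\dagger-a_u)$, where $a_u$ annihilates the mode $\ket u$ of copy $c$ and $\beta^2=\sum_\gamma b_\gamma^2\le n$. Since $\ket u$ can be prepared, it can also be tested. Use Lemma~\ref{lem:split} to separate this mode from its orthogonal complement. Its list contains only copies of $\ket u$, so we can replace that list by its length $j$, written in binary.

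If the other list has $N'$ entries, then $Y_c'$ acts on $j\in\{0,\dots,L-N'\}$ as an explicit tridiagonal matrix. The entries have size at most $\beta\sqrt L\le L$. Sparse Hamiltonian simulation has cost nearly linear in the product of sparsity, largest entry and time~\cite{BCK}, which here is $\tO(L)$. Afterwards, restore and merge the lists.
\end{proof}

\begin{lem}[Sparse evolution]\label{lem:sparse}
For $|s|\le1$, the unitary $\e^{-\ri sA_c}$ can be implemented to error $\eta$ on the range of $\Pi$ with $\CO(nD^C(n/\eta)^\delta)$ gates.
\end{lem}

\begin{proof}
On a list $(\gamma_1,\dots,\gamma_N)$, the operator $A_c$ acts as $\sum_jK_{\gamma_j}$, and each site occurs at most $D$ times. We simulate this Hamiltonian, using the list only as a control.

First we divide the slots into layers of disjoint terms, by a coloring in the style of~\cite{Linial}. Sort the pairs (site, slot) and compare entries at distance less than $D$. This finds, for each slot $j$, the at most $kD$ other slots $j'$ that share a site with it. Let $p_j$ be the least prime that divides none of the differences $j-j'$. It is among the first $kD\log_2L+1$ primes. Assign slot $j$ to the layer $(p_j,\,j\bmod p_j)$. Slots that share a site get different layers. There are $\mathrm{poly}(D,\log L)$ layers, and the computation takes $L\,\mathrm{poly}(D,\log L)$ gates.

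To exponentiate one layer, compute by sorting the slot of that layer, if any, to which each site belongs. Permute the sites so that the sites of each term are consecutive. Each position now carries a constant-size tag that says which operator, if any, starts there. Apply the rotations controlled on these tags, undo the permutation, and uncompute.

For fermions, a permutation of modes also carries the sign of its restriction to the occupied modes. We compute this sign by listing the destinations of the occupied modes in their original order, sorting them, and counting the swaps. An even monomial on consecutive modes is a Pauli string on those modes alone, up to sign. So in both cases a layer costs $\tO(L)$ gates.

Finally, apply a Suzuki formula of order $\ell$ to the layers. There are at most $nD$ terms and at most $D$ at each site, so the commutator sum in Fact~\ref{fact:comm} is $\CO(nD^{\ell+1})$. Thus $\CO(D(nD/\eta)^{1/\ell})$ steps suffice. Take $\ell>2/\delta$, and uncompute the layers at the end.
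\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} for general ensembles}

\begin{proof}[Proof of Proposition~\ref{prop:call}]
Let $V$ consist of $r$ steps of the order-$\ell$ Suzuki formula for the $2m$ summands in~\eqref{eq:split}. Fact~\ref{fact:comm} and Lemma~\ref{lem:schur} give
\[
\norm{\bar V-\e^{-\ri s\Pi\hat H\Pi}}\le Cr^{-\ell}\Big(\frac{2m}{2\sqrt m}\Big)^{\ell+1}nD^{\ell+1}\le\frac\eta2
\]
for some $r=\CO\big(\sqrt mD\,(n\sqrt mD/\eta)^{1/\ell}\big)$. The product $V$ drives each copy for time at most $\Upsilon$. Take $\sigma=\Upsilon+2$ in Lemma~\ref{lem:cutoff}, and apply the lemma to both $V$ and $\e^{-\ri s\hat H}$. For a unit vector $\phi$ in the range of $\Pi_{D_0}$, we obtain
\[
\norm{V\phi-\e^{-\ri s\hat H}\phi}\le\eta/2+2\zeta .
\]

The product $V$ has $2m\Upsilon r$ factors. By~\eqref{eq:frames}, each has the form $\e^{\pm\ri Y_c}\e^{-\ri s'A_c}\e^{\mp\ri Y_c}$. Consider the factors that precede it, followed by some of these three operations. This product drives each copy for time at most $\sigma$. By Lemma~\ref{lem:cutoff}, each of the three operations therefore acts on a state within $\zeta$ of the range of $\Pi$. Moreover, $Y_c$ and $Y_c'$ have the same compression by $\Pi$, so replacing one by the other changes the result by at most $2\zeta$.

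Implement the operations to error $\eta'$ using Lemmas~\ref{lem:displace} and~\ref{lem:sparse}. The total error is $\eta/2+\CO(mr(\zeta+\eta'))$. Choose $\zeta$ and $\eta'$ to be at most a small multiple of $\eta/(mr)$. For $\zeta$, this requires only $\sqrt D\ge\sqrt{D_0}+C\log(nmD/\eta)$, which a cutoff of the stated size satisfies. The gate count is $\CO(mr\cdot nD^C(nmr/\eta)^{\delta'})$ for any fixed $\delta'>0$. Taking $\ell$ large and $\delta'$ small completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, first part]
Let $m$ be the power of two in $[2T^2,4T^2)$. Lemma~\ref{lem:occupation} gives $\langle2^{N_i}\rangle\le\e^{T^2}$. By~\eqref{eq:tail}, the ideal state before each call is within $\eta=\epsilon/(3T)$ of the range of $\Pi_{D_0}$, for some $D_0=\CO(\log(nT/\epsilon))$.

Start with blank lists. Answer each call with the circuit of Proposition~\ref{prop:call}, with every gate controlled by the control qubit of the call. On the ideal state, this circuit errs by at most $3\eta$. By telescoping, the final state is within $\epsilon$ of the ideal one in norm. Since $D$ is polylogarithmic and $Tm^{3/2}=\CO(T^4)$, the gate count follows after rescaling $\delta$.
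\end{proof}

\subsection{Reading out the couplings}

\begin{proof}[Proof of Theorem~\ref{thm:reveal}]
The simulator above and the SYK simulator of Section~\ref{sec:sykproof} both end within $\epsilon$ of the ideal state. Each uses $m=\CO(T^2)$ lists of capacity $\tO(n)$, with $m$ a power of two. So it suffices to read out the ideal state to error $\epsilon$.

First, tag each entry with its copy and merge the lists along a binary tree, using Lemma~\ref{lem:split}. This costs $\tO(nm)=\tO(n^k)$ gates. In the ideal state every tag is in uniform superposition, so Hadamard gates erase the tags. One list remains, which describes the original variables $g$.

Next, split this list recursively according to the bits of the label. A node of the recursion corresponds to a set $\Lambda$ of label strings. Since $T^2b_\gamma^2=\CO(1)$, Lemma~\ref{lem:occupation} gives $\langle2^{N_\Lambda}\rangle\le\e^{\CO(|\Lambda|)}$. We may therefore shorten the list at that node to capacity $\CO(|\Lambda|+\log(n/\epsilon))$, with total error at most $\epsilon/4$ over all nodes. There are $\CO(n^k)$ label strings, so each of the $\CO(\log n)$ levels costs $\tO(n^k)$ gates. At the leaves, replace each list by its length. We now hold every occupation number $z_\gamma\le z_{\max}=\CO(\log(n/\epsilon))$.

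It remains to measure the position of each oscillator. Let $\psi_z\in L^2(\mathbb R)$ be the wavefunction of level $z$. Divide a sufficiently long interval, of polylogarithmic length, into cells of width $(\epsilon/n)^{C}$. On the span of $\psi_0,\dots,\psi_{z_{\max}}$, the derivative has norm $\CO(\sqrt{z_{\max}})$ and the tails are Gaussian. So projecting onto the functions that are constant on these cells, and zero outside them, has error at most $\epsilon/(4\Gamma)$ per oscillator. For a state that is constant on cells, measuring the cell has the same effect on the experiment as measuring $g_\gamma$ and rounding.

Each discretized $\psi_z$ is bounded and efficiently computable. It can thus be prepared from the uniform superposition over cells by amplitude amplification, with $\tO(1)$ gates. Prepare it controlled on $z$. Then erase $z$ by testing in turn for each of these $z_{\max}+1$ states, which are orthonormal up to an error that we make negligible by enlarging $C$. Finally, measure the cell. This costs $\tO(1)$ gates per coupling.
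\end{proof}

\section{Preliminary: Norms of Majorana Polynomials}\label{sec:majorana}

We compare random matrix polynomials with scalar ones. A different comparison between SYK and a classical spin glass appears in~\cite{CZZ}. Let $O$ be a polynomial in independent standard Gaussians, with $2^n\times2^n$ matrix coefficients. We say that a scalar polynomial $F$ \emph{dominates} $O$ if each coefficient of $F$ is at least the norm of the corresponding coefficient of $O$.

\begin{lem}[Domination]\label{lem:dominate}
If $F$ dominates $O$, then $\tnorm O\le\sqrt2\,(\BE F^{2n})^{1/2n}$.
\end{lem}

\begin{proof}
Expand $\mathrm{Tr}(O^\dagger O)^n$ into monomials. Gaussian moments are nonnegative, so $\BE\norm O^{2n}\le\BE\,\mathrm{Tr}(O^\dagger O)^n\le2^n\,\BE F^{2n}$.
\end{proof}

Given numbers $J_S$ indexed by the $f$-element subsets of $[2n]$, let $J$ be the symmetric tensor with these entries, and with zeros where indices repeat. Its injective norm $\norm J_{\rm inj}$ is the maximum of $|J(x_1,\dots,x_f)|$ over real unit vectors.

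\begin{fact}[Injective norm]\label{fact:inj}
If the $J_S$ are independent centered Gaussians of variance at most $b^2$, then for $p\ge1$,
\[
(\BE\norm J_{\rm inj}^p)^{1/p}\le C_f\,b\,(\sqrt n+\sqrt p).
\]
\end{fact}

Indeed, each value $J(x_1,\dots,x_f)$ is Gaussian with variance at most $f!\,b^2$, and the maximum is attained up to a factor two on a net of $\e^{\CO(n)}$ points.

The next bound is a form of the commutation index estimate for Majorana monomials~\cite{Linz,ACKK}. We include a short proof that covers odd degrees.

\begin{lem}\label{lem:degree}
For real coefficients $y_S$, the operator $Q=\sum_{|S|=f}y_S\chi_S$ satisfies $\norm Q^2\le C_f\,n^{\lfloor f/2\rfloor}\sum_Sy_S^2$.
\end{lem}

\begin{proof}
We use induction on $f$, the case $f=0$ being trivial. For even $f$, group the terms by their least index $v$. Each group is $\chi_v$ times an operator of the same form of degree $f-1$, up to a phase. Cauchy--Schwarz over the $2n$ groups gives the claim.

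For odd $f$, the monomials $\chi_S$ and $\chi_{S'}$ anticommute when $|S\cap S'|$ is even. Only pairs with odd intersection survive in $Q^2$. The same holds for the square of each subsum $Q_R=\sum_{S\supset R}y_S\chi_S$. Solve a triangular system to find constants $c_1,c_3,\dots,c_f$ such that $\sum_{j\text{ odd}}c_j\binom hj=1$ for every odd $h\le f$. Then
\[
Q^2=\sum_{|R|\text{ odd}}c_{|R|}\,Q_R^2 .
\]
Up to a phase, $Q_R$ is $\chi_R$ times an operator of the same form of degree at most $f-1$. Each $S$ contains at most $2^f$ sets $R$, so the claim follows from the induction hypothesis.
\end{proof}

\begin{lem}[Occupation numbers for SYK]\label{lem:sykocc}
For the SYK model, the ideal state satisfies $\langle2^{N_i}\rangle\le\exp(CT+CT^2n^{-q/2})$.
\end{lem}

\begin{proof}
Let $y$ be Gaussian on the terms that contain mode $i$. Up to phases, $H(y)=\chi_{2i-1}Q+\chi_{2i}Q'$. Each of $Q$ and $Q'$ has the form $\sum_{|S|=q-1}J_S\chi_S$, with $J$ as in Fact~\ref{fact:inj}. Disjoint monomials of odd degree anticommute, so they cancel in $Q^2$. Hence $Q^2$ is dominated by
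\[
F=\sum_v\Big(\sum_{S\ni v}J_S\Big)^2\le\norm{J(\,\cdot\,,\mathbf 1,\dots,\mathbf 1)}^2\le(2n)^{q-2}\norm J_{\rm inj}^2 ,
\]
where $\mathbf 1$ is the all-ones vector. Lemma~\ref{lem:dominate} and Fact~\ref{fact:inj} give $\tnorm{Q^2}\le Cb^2n^{q-1}\le C$. The same holds for $Q'$, so $\BE\norm{H(y)}\le C$.

By Lemma~\ref{lem:degree}, the function $y\mapsto\norm{H(y)}$ has squared Lipschitz constant at most $Cb^2n^{q/2-1}\le Cn^{-q/2}$. Gaussian concentration gives $\BE\,\e^{T\norm{H(y)}}\le\exp(CT+CT^2n^{-q/2})$. Now apply the second bound of Lemma~\ref{lem:occupation}.
\end{proof}

\section{The SYK Model}\label{sec:syk}

We prove Theorem~\ref{thm:trotter} in a form that also covers a division into independent copies.

\begin{thm}[Trotter error for Gaussian splittings]\label{thm:splitting}
Let $H=\sum_{\mu=1}^MH_\mu$ with $M\le(2n)^q$, where
\[
H_\mu=\sum_{|\gamma|=q}b_{\mu\gamma}g_{\mu\gamma}\chi_\gamma,\qquad b_{\mu\gamma}\ge0,\qquad\sum_\mu b_{\mu\gamma}^2=b^2,
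\]
and the $g_{\mu\gamma}$ are independent standard Gaussians. The product formula for these summands satisfies $\tnorm{S_\ell(\tau)-\e^{-\ri\tau H}}\le Cn|\tau|^{\ell+1}$.
\end{thm}

\subsection{Bounds on the nested commutators}

\begin{lem}[Tree bound]\label{lem:tree}
For fixed $d$ and deterministic coefficients with $|\kappa(\mu_1,\dots,\mu_d)|\le1$, the operator
\[
O=\sum_{\mu_1,\dots,\mu_d}\kappa(\mu_1,\dots,\mu_d)\,[H_{\mu_d},\cdots[H_{\mu_2},H_{\mu_1}]]
\]
satisfies $\tnorm O\le C_{q,d}\,n$.
\end{lem}

\begin{proof}
The commutator $[\chi_{\gamma_d},\cdots[\chi_{\gamma_2},\chi_{\gamma_1}]]$ has norm at most $2^{d-1}$. It vanishes unless each $\gamma_j$ with $j\ge2$ meets the symmetric difference $\gamma_1\triangle\cdots\triangle\gamma_{j-1}$. Call such sequences \emph{admissible}. The variables $J_\gamma=\sum_\mu b_{\mu\gamma}g_{\mu\gamma}$ are independent Gaussians of variance $b^2$, and $O$ is dominated by
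\begin{equation}\label{eq:admissible}
2^{d-1}\sum_{\text{admissible}}J_{\gamma_1}\cdots J_{\gamma_d}.
\end{equation}

Consider an admissible sequence. For each $j\ge2$, choose an index $v\in\gamma_j$ that occurs in an odd number of the earlier sets. Join $j$ to the last earlier set containing $v$, by an edge labeled $v$. These edges form a tree on $[d]$. An edge labeled $v$ joins occurrences number $2h-1$ and $2h$ of $v$, for some $h$. So the edges at any one vertex have distinct labels, and they can be assigned to distinct legs of the tensor $J$.

A \emph{pattern} is a tree on $[d]$ together with an assignment of the edges at each vertex to distinct legs out of $q$. For a pattern $\pi$, let $F_\pi$ be the contraction of $d$ copies of $J$ along its edges, with the vector $\mathbf 1$ on every remaining leg. Every admissible sequence contributes to some $F_\pi$, and all coefficients of $F_\pi$ are nonnegative. Hence $2^{d-1}\sum_\pi F_\pi$ also dominates $O$.

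The number of patterns depends only on $q$ and $d$. Each pattern has $qd-2(d-1)$ remaining legs. Contracting the tree from the leaves inward gives
\[
|F_\pi|\le\norm J_{\rm inj}^d\,(2n)^{qd/2-d+1}.
\]
By Fact~\ref{fact:inj}, the $L^{2n}$ norm of $\norm J_{\rm inj}^d$ is at most $C(b\sqrt n)^d\le Cn^{d-qd/2}$. The exponents of $n$ sum to one, and Lemma~\ref{lem:dominate} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:splitting}}

\begin{proof}
We use the expansion of~\cite{CSTWZ,CB}, keeping the sums over terms inside the norm. By the symmetry $g\mapsto-g$, we may take $\tau>0$. We may also assume $n\tau^{\ell+1}\le1$, since the error never exceeds two.

Write $S_\ell(\tau)=\e^{-\ri\tau X_{\Upsilon M}}\cdots\e^{-\ri\tau X_1}$ with $X_j=\theta_jH_{\mu(j)}$, and let $\CL_j=-\ri[X_j,\cdot\,]$. Then $S_\ell'=-\ri\mathcal G S_\ell$, where
\[
\mathcal G(\tau)=\sum_j\e^{\tau\CL_{\Upsilon M}}\cdots\e^{\tau\CL_{j+1}}X_j .
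\]
Duhamel's formula gives $\norm{S_\ell(\tau)-\e^{-\ri\tau H}}\le\int_0^\tau\norm{\mathcal G(\tau')-H}\,d\tau'$. Since the formula has order $\ell$, the Taylor coefficients of $\mathcal G-H$ vanish below degree $\ell$.

Set $p=\ell+q(\ell+1)$. Expand the exponentials from right to left, taking the integral remainder once the total degree reaches $p$. This yields
\[
\mathcal G(\tau)-H=\sum_{d=\ell}^{p-1}\tau^dO_d+\sum_{h=2}^{\Upsilon M}\sum_{f=1}^p\int_0^\tau d\tau'\,\frac{(\tau-\tau')^{f-1}\tau^{p-f}}{(f-1)!}\,\e^{\tau\CL_{\Upsilon M}}\cdots\e^{\tau\CL_{h+1}}\e^{\tau'\CL_h}O_{h,f},
\]
where $O_d$ is the Taylor coefficient of degree $d$ and
\[
O_{h,f}=\CL_h^f\sum_{j<h}\ \sum_{d_{j+1}+\dots+d_{h-1}=p-f}\frac{\CL_{h-1}^{d_{h-1}}\cdots\CL_{j+1}^{d_{j+1}}}{d_{h-1}!\cdots d_{j+1}!}\,X_j .
\]
In $O_d$ and in $O_{h,f}$, each sequence of the $X_j$ occurs at most once, with a coefficient of modulus at most one. Each $H_\mu$ occurs $\Upsilon$ times among the $X_j$. So these operators have the form of Lemma~\ref{lem:tree}, up to a factor of at most $\Upsilon^{p+1}$.

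The remaining exponentials are unitary conjugations, which preserve the operator norm for every value of $g$. Therefore
\[
\tnorm{\mathcal G(\tau)-H}\le Cn(\tau^\ell+M\tau^p)\le Cn\tau^\ell,
\]
because $M\tau^{p-\ell}\le(2n)^qn^{-q}$. Integrating over time proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} for SYK}\label{sec:sykproof}

\begin{proof}
Let $m$ be the power of two in $[2T,4T)$. Since $T\le n^{q/2}$, we have $m\le(2n)^q$, and Lemma~\ref{lem:sykocc} gives $\langle2^{N_i}\rangle\le\e^{\CO(m)}$. So~\eqref{eq:tail} applies to every ideal state. This includes the states partway through a call, which are the states of an experiment with a shortened call.

Divide each call into $r$ steps of duration $\tau=s_j/r$. Replace each step by the Suzuki formula for the $m$ summands $\hat H_c/\sqrt m$. An ideal state has $\norm{\Psi(g)}=1$ for every $g$. By Theorem~\ref{thm:splitting}, the error of one step on an ideal state is therefore at most
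\[
\big(\BE\norm{S_\ell(\tau)-\e^{-\ri\tau H}}^2\big)^{1/2}\le Cnr^{-\ell-1}.
\]
Over all $Tr$ steps, these errors sum to at most $\epsilon/2$ for some $r=\CO((nT/\epsilon)^{1/\ell})$.

There are $Tr\Upsilon m$ exponentials in all. Let $\eta$ be a small multiple of $\epsilon/(Trm)$. By~\eqref{eq:tail}, the ideal state at the start of a step is within $\eta$ of the range of $\Pi_{D_0}$, for some $D_0=\CO(\log(nT/\epsilon))$. One step drives each copy for time at most $\Upsilon$. By Lemma~\ref{lem:cutoff}, every intermediate state in that step is within $2\eta$ of the range of $\Pi_{D_1}$, for some $D_1=\CO(\log^2(nT/\epsilon))$.

Each exponential involves a single copy. Implement it on the list of that copy by Proposition~\ref{prop:call}, taken with one copy and initial cutoff $D_1$. Its error is $\CO(\eta)$. By telescoping over the steps, the final state is within $\epsilon$ of the ideal one in norm. For any fixed $\delta'>0$, the gate count is
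\[
\tO\big(Trm\cdot n(n/\eta)^{\delta'}\big).
\]
For large $\ell$ and small $\delta'$, this is $\CO(nT^2(nT/\epsilon)^\delta)$.
\end{proof}

\section{Arguments for Optimality}\label{sec:optimal}

In this section, $H$ is the SYK Hamiltonian, $U=U_g=\e^{-\ri\tau H(g)}$, and $\norm\cdot_{\bar2}$ is the normalized Hilbert--Schmidt norm. Both lower bounds use a short-time expansion. For $O=\chi_v$ or $O=\chi_v\chi_{v'}$,
\begin{equation}\label{eq:short}
\norm{U^\dagger OU-O-\ri\tau[H,O]}_{\bar2}\le\frac{\tau^2}2\norm{[H,[H,O]]}_{\bar2},\qquad\BE\norm{[H,[H,O]]}_{\bar2}^2\le C.
\end{equation}
The first inequality is Taylor's theorem. For the second, note that the double commutator is dominated by $4b^2\sum g_\gamma g_{\gamma'}$, where $\gamma$ meets $O$ and $\gamma'$ meets $O$ or $\gamma$. This sum has $\CO(b^{-4})$ terms, of which $\CO(b^{-2})$ are diagonal. So its second moment is bounded, and it bounds the expected squared norm as in Lemma~\ref{lem:dominate}.

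\subsection{Lower bounds for simulators}

An experiment can evolve many replicas and later ask for any one of them to be evolved backward. The simulator does not know which one is coming, so it must consult its record of all of them. We first bound the size of this record. Let $\Ent$ denote entropy in bits, and let $\ket U$ be the result of applying $U$ to half of a maximally entangled state.

\begin{lem}[Entropy of replicas]\label{lem:entropy}
For a small enough constant $\tau>0$, for $n\ge q$ and for $R\le n$, the state $\rho=\BE_g(\ket{U_g}\bra{U_g})^{\otimes R}$ has entropy $\Ent(\rho)=\Omega(nR)$.
\end{lem}

\begin{proof}
Identify $\ket U$ with the operator $U$. Rotations of the Majorana operators give a unitary representation of $SO(2n)$ on the space of operators. They act orthogonally on the couplings, so $\rho$ commutes with the $R$-th tensor power of this representation. By Schur's lemma,
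\[
\Ent(\rho)\ge\sum_\lambda p_\lambda\log_2\dim\lambda,
\]
where $p_\lambda$ is the weight of $\rho$ on the isotypic component of highest weight $\lambda$.

The generators $\mathcal J_{vv'}=[\frac\ri2\chi_v\chi_{v'},\cdot\,]$ have eigenvalues $0$ and $\pm1$ on one replica. Hence the coordinates of $\lambda$ lie in $[-R,R]$. The positive roots are $\alpha=e_i\pm e_j$ for $i<j$, and their half-sum is $\varrho=(n-1,\dots,1,0)$. We have $0\le\langle\lambda,\alpha\rangle\le2n$ and $1\le\langle\varrho,\alpha\rangle\le2n$. Weyl's dimension formula and the inequality $\log_2(1+x)\ge x$ on $[0,1]$ give
\[
\log_2\dim\lambda=\sum_{\alpha>0}\log_2\Big(1+\frac{\langle\lambda,\alpha\rangle}{\langle\varrho,\alpha\rangle}\Big)\ge\frac{\langle\lambda,2\varrho\rangle}{2n}.
\]
Also $2(n-1)|\lambda|^2=\sum_{\alpha>0}\langle\lambda,\alpha\rangle^2\le2n\langle\lambda,2\varrho\rangle$. The eigenvalue of the quadratic Casimir operator thus satisfies
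\[
|\lambda|^2+\langle\lambda,2\varrho\rangle\le3\langle\lambda,2\varrho\rangle\le6n\log_2\dim\lambda .
\]

The Casimir operator is $\sum_{v<v'}(\sum_{j=1}^R\mathcal J_{vv'}^{(j)})^2$. In the state $\ket U^{\otimes R}$, the cross terms between replicas are squares of real numbers. Dropping them gives
\[
6n\,\Ent(\rho)\ge\frac R4\sum_{v<v'}\BE\norm{U^\dagger\chi_v\chi_{v'}U-\chi_v\chi_{v'}}_{\bar2}^2 .
\]
Finally, $\BE\norm{[H,\chi_v\chi_{v'}]}_{\bar2}^2=8b^2\binom{2n-2}{q-1}\ge2$. By~\eqref{eq:short}, each of the $\binom{2n}2$ summands is at least $\tau^2$ when $\tau$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $R=\min(\lfloor T/2\rfloor,n)$. Take $s_j=\tau$ for $j\le R$ and $s_j=-\tau$ afterwards. Fix a call $t>R$, and let $X$ be the set of memory qubits that its circuit touches. It suffices to show that $|X|=\Omega(nR)$, since there are at least $T/2$ such calls.

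Prepare $R$ maximally entangled pairs $P_jE_j$ of $n$-qubit registers, and submit $P_j$ in call $j$. Until call $t$, submit only dummy registers. Consider the state just before call $t$. Its marginal on $PE=P_1E_1\cdots P_RE_R$ is within $\epsilon_0$ of $\rho$, since the experiment could leave these registers untouched until the end.

We use the continuity of conditional entropy~\cite{Winter}: at trace distance $\epsilon_0$, the value of $\Ent(E|P)$ changes by at most $2\epsilon_0\log_2\dim E+2$. The marginal of $\rho$ on $P$ is maximally mixed, and conditioning on $X$ lowers the entropy by at most $2|X|$. Therefore
\[
\Ent(E|PX)\ge\Ent(\rho)-nR-2\epsilon_0nR-2-2|X|.
\]

On the other hand, the experiment could submit any one $P_j$ in call $t$ and then set it aside. The simulator acts only on $P_jX$ and the control qubit, and it must restore the maximally entangled state to within $\epsilon_0$. Data processing and continuity give $\Ent(E_j|P_jX)\le-n+2\epsilon_0n+2$. By strong subadditivity,
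\[
\Ent(E|PX)\le\sum_{j=1}^R\Ent(E_j|P_jX)\le-nR+2\epsilon_0nR+2R .
\]
Together, these give $2|X|\ge\Ent(\rho)-4\epsilon_0nR-2R-2$. By Lemma~\ref{lem:entropy}, this is $\Omega(nR)$ for small $\epsilon_0$ and large $n$.
\end{proof}

\subsection{Counting lower bounds for prescribed couplings}

\begin{proof}[Proof of Proposition~\ref{prop:counting}]
Call $g$ \emph{regular} if $\sum_v\norm{[H,[H,\chi_v]]}_{\bar2}^2\le C_0n$. By~\eqref{eq:short} and Markov's inequality, this has probability at least $0.99$ for a suitable constant $C_0$. Say that a circuit \emph{serves} $g$ if it implements $U_g$ to trace distance $2\epsilon_0$ on all inputs.

Suppose that one circuit serves two regular samples $g$ and $g'$. Then $\norm{U_g^\dagger\chi_vU_g-U_{g'}^\dagger\chi_vU_{g'}}\le8\epsilon_0$ for every $v$. Orthogonality of the monomials gives
\[
\sum_v\norm{[H(g-g'),\chi_v]}_{\bar2}^2=4qb^2\,|g-g'|^2=\frac{4n}\Gamma\,|g-g'|^2 .
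\]
Combining these with~\eqref{eq:short}, we obtain
\[
2\tau\sqrt{n/\Gamma}\,|g-g'|\le8\epsilon_0\sqrt{2n}+\tau^2\sqrt{C_0n}.
\]
Choose $\tau$ and then $\epsilon_0$ so small that this forces $|g-g'|\le\sqrt\Gamma/4$. A ball of that radius has volume at most $(2\pi\e/16)^{\Gamma/2}$, and hence Gaussian measure at most $2^{-\Gamma}$.

A circuit with $G$ gates touches at most $2G$ ancillas. Rounding its gates changes it by at most $\epsilon_0$ and leaves $\exp(\CO(G\log(nG)))$ possibilities. If $G$ is a small enough multiple of $n^q/\log n$, this number is at most $2^{\Gamma/2}$. The regular samples served by any of these circuits then have measure at most $2^{-\Gamma/2}$, which proves the proposition.
\end{proof}

\end{document}
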